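# The expressive power of weakly cyclic TBoxes: two cyclic axioms suffice on linear time, and no bounded mutual recursion suffices on branching time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much can be said with the weakly cyclic TBoxes of Isli's spatio-temporal description logics $\mathcal{MTALC}(\mathcal D_x)$. In such a TBox a concept name may use itself, but no two distinct names may use each other. We assume that recursion is positive, and read eventualities as least fixpoints and noneventualities as greatest fixpoints.

On linear time the restriction costs no expressiveness. Every $\omega$-regular property of the truth values of finitely many primitive concepts and spatial constraints is definable with two cyclic axioms. One cyclic axiom suffices exactly for the obligation properties. In particular, the variable hierarchy of the $\mu$-calculus collapses to one variable on infinite words. If $2n+1$ cyclic axioms are allowed, an $n$-state nondeterministic Büchi automaton can be translated in polynomial time.

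On $k$-ary trees with $k\ge2$, we show that for every $n\ge2$ some property common to PDL and CTL$^*$ needs exactly $n$ mutually recursive names.

## 1. Introduction

Isli [2003] combines temporal logic with qualitative spatial reasoning in a family $\mathcal{MTALC}(\mathcal D_x)$ of description logics. Roles lead from a time point to its successors. A spatial relation algebra $x$, such as RCC8, supplies constraints on the positions of objects. Unbounded temporal behaviour is described by *weakly cyclic* TBoxes, which permit self-reference but forbid mutual recursion. Isli translates the temporal logics PLTL and CTL into these TBoxes, and the TBoxes into weak alternating automata with spatial constraints.

We ask whether the second translation can be reversed. A weak automaton can circulate among many states, whereas a cycle of a weakly cyclic TBox carries one truth value per time point. One might therefore expect these TBoxes to express little more than the temporal logics that motivated them.

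On linear time the translation can be reversed, and two cyclic axioms are always enough. The properties definable with at most zero, one and two cyclic axioms are, respectively, the bounded, the obligation and the regular properties (Theorem 5.7). The proof rests on a construction that replaces any system of simultaneous eventualities by a single one.

On branching time the translation cannot be reversed. The failure already occurs for a reachability property of a robot with a bounded load. Moreover, no bound on the number of mutually recursive names covers all capacities of the robot (Theorem 6.3).

All the names we add are *defined* concepts, whose extensions are fixed by the given interpretation. Our translations thus preserve the models themselves. With fresh primitive concepts one could guess a run of an automaton, but this would only preserve satisfiability.

### 1.1 Replacing mutual recursion by one axiom: an overview

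Suppose that $n$ names are defined simultaneously. We store their $n$ truth values at selected time points only, called *anchors*. The values at an anchor are written into one name $X$, as a packet spread over the preceding time points. A header makes each packet recognisable by a positive test. Each packet is computed from a later one.

Three difficulties arise. Information flows backwards from an infinite future, so there is no first packet. A concept cannot look into the past, so anchors cannot be counted off from time $0$. Finally, the axiom for $X$ must be monotone, and the intended packets must form its *least* solution.

We start packets at *markers*, which are determined by bounded pieces of the interpretation. Between markers, each header generates the previous one. If the markers eventually stop, the remaining input has a short period, and the required values can be computed without recursion.

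### 1.2 Related work

#### 1.2.1 Fixpoint logics with few variables

The reading of terminological cycles as $\mu$-calculus fixpoints is standard [Schild 1994]. Under it, weakly cyclic TBoxes correspond to the one-variable, or *flat*, fixpoint logics [Santocanale and Venema 2010; Schröder and Venema 2010]. These are known to contain PLTL, CTL, PDL without nested stars, and Wolper's [1983] property "at every even time".

The closest result is that of Berwanger, Grädel and Lenzi [2007]. They show that the variable hierarchy of the $\mu$-calculus is strict on arbitrary Kripke structures, while PDL and CTL$^*$ lie in its second level. On words, two variables suffice by the usual translation of $\omega$-regular expressions. We know of no earlier proof that one suffices, or of an earlier classification by the number of one-variable fixpoints. Our branching-time hierarchy lies entirely inside the two-variable fragment, so it does not follow from strictness of the variable hierarchy.

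Alternating word automata whose only cycles are self-loops have the power of PLTL [Löding and Thomas 2000]. Section 7 explains why weakly cyclic TBoxes are stronger.

#### 1.2.2 Origins of the techniques

Passing the state of a machine serially through one feedback loop is an idea from switching theory [Friedman 1966; Brzozowski 1967]. There the computation has a starting point, and no least solution has to be identified.

Lemma 5.2 is a one-sided form of Krieger's [1982] marker lemma. We prove it by the bitwise elimination used for ruling sets [Awerbuch et al. 1989]. The graph decomposition in Theorem 5.10 is that of Kupferman and Vardi [2001].

### 1.3 Background on $\omega$-regular languages

Let $\Sigma$ be finite. A subset of $\Sigma^\omega$ is *open* if it has the form $W\Sigma^\omega$ with $W\subseteq\Sigma^*$. It is *bounded* if membership depends only on a prefix of fixed length, or equivalently if it is open and closed. An *obligation language* is an $\omega$-regular language that is a Boolean combination of open sets. We use the following results.

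1. The $\omega$-regular languages are those definable in monadic second-order logic [Büchi 1962]. They are also those accepted by deterministic Muller automata [McNaughton 1966], and those accepted by weak alternating automata [Kupferman and Vardi 2001].
2. An $\omega$-regular language is an obligation language iff it is both $F_\sigma$ and $G_\delta$. This holds iff it is accepted by a deterministic automaton whose acceptance depends only on the set of states visited [Staiger and Wagner 1974].
3. It is decidable whether an $\omega$-regular language is open, closed, $F_\sigma$ or $G_\delta$. The set of binary words with infinitely many ones is not $F_\sigma$ [Landweber 1969].

### 1.4 Assumptions on the structure of time

Time is the full $k$-ary tree $\{d_1,\dots,d_k\}^*$. Each role is a serial set of parent–child pairs, and abstract features are functional roles.

The case $k=1$ is *linear time*. Its nodes are the natural numbers, and every role is the successor relation. There we write $\bigcirc C$ for both $\exists f.C$ and $\forall f.C$.

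## 2. The $\mathcal{MTALC}(\mathcal D_x)$ description logics

### 2.1 Concepts

A *basic concept* is a primitive concept name or a spatial constraint $\exists(u_1)\dots(u_r).P$. Here $P$ is a predicate of the concrete domain, and each $u_i$ is a chain of abstract features ending in a concrete feature. Concepts are built from basic concepts, defined names, $\top$ and $\bot$ by means of $\neg,\sqcap,\sqcup,\exists R$ and $\forall R$. Our results hold for every nonempty concrete domain.

### 2.2 TBoxes and their width

A TBox is a finite set of axioms $B\doteq E$, one for each defined name $B$. The name $B$ *directly uses* the defined names in $E$, and *uses* is the transitive closure of this relation. Two names belong to the same *block* if they are equal or use each other. A name that uses itself is *cyclic*, and so are its axiom and its block.

We make two assumptions on all TBoxes.

1. In the axiom for $B$, every occurrence of a name from the block of $B$ lies under at least one quantifier and under an even number of negations.
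2. Each cyclic block is declared to be either an *eventuality* or a *noneventuality*. An eventuality may not be postponed forever.

The examples in [Isli 2003], and its translations of PLTL and CTL, meet these assumptions.

**Definition 2.1 (width).** The *width* of a TBox is the largest size of a cyclic block, or $0$ if there is none. A TBox is *weakly cyclic* if its width is at most $1$.

## 3. Examples

**Example 3.1 (surveillance).** In the algebra of cardinal directions, let $A=\exists(g_o)(g_1).\mathit{No}$ say that an aeroplane is due north of a beacon. Let $G=\exists(g_o)(g_2).\mathit{Eq}$ say that it is at its destination. On linear time, consider the eventualities

$$
\begin{aligned}
\mathit{Even}&\doteq G\sqcup(\neg A\sqcap\bigcirc\mathit{Even})\sqcup(A\sqcap\bigcirc\mathit{Odd}),\\
\mathit{Odd}&\doteq\neg G\sqcap\big((\neg A\sqcap\bigcirc\mathit{Odd})\sqcup(A\sqcap\bigcirc\mathit{Even})\big).
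\end{aligned}
$$

The name $\mathit{Even}$ says that the aeroplane arrives, and is north of the beacon an even number of times before it first does so. The width is $2$. Substitution eliminates neither name, since each directly uses itself. Theorem 5.5 nevertheless replaces the pair by one cyclic axiom.

**Example 3.2 (delivery).** Let $\mathit{Load}$, $\mathit{Unload}$, $\mathit{Idle}$ and $\mathit{Depot}$ abbreviate the four truth assignments to two primitive concepts. A robot can carry at most $n-1$ parcels, where $n\ge2$. The TBox $\mathcal T_n$ consists of the following eventualities, for $0\le q<n$:

$$
B_q\doteq G_q\sqcup(\mathit{Idle}\sqcap\exists R.B_q)\sqcup(\mathit{Load}\sqcap\exists R.B_{q+1})\sqcup(\mathit{Unload}\sqcap\exists R.B_{q-1}).
$$

Here $G_0$ stands for $\mathit{Depot}$, while $B_{-1}$, $B_n$ and the other $G_q$ stand for $\bot$.

The name $B_q$ says that, starting with $q$ parcels, the robot can reach a depot empty, with its load staying in $\{0,\dots,n-1\}$. The width is $n$. Theorem 6.3 shows that it cannot be lowered on branching time.

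## 4. Semantics

An interpretation fixes the roles, the primitive concepts and the concrete features, the last as total functions on the nodes. It thereby fixes the truth value of each basic concept at each node.

Defined names are evaluated block by block, each block after those it uses. The axioms of a block define a monotone operator. An eventuality block denotes its least fixpoint, and a noneventuality block its greatest. This makes explicit the distinction that [Isli 2003] enforces through an acceptance condition. The operator of an acyclic block is constant, and we treat its value as a least fixpoint too.

A concept and a TBox *define* the class of interpretations whose root satisfies the concept. We use three elementary facts.

**(F1)** A least fixpoint is the union of its finite approximants, since a right-hand side inspects finitely many nodes. Suppose that right-hand sides have quantifier depth at most $d$. Then the $h$-th approximant at a node depends only on the roles, basic concepts and earlier names at most $hd$ levels below it.

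**(F2)** The truth of a concept at a node depends only on the subtree at that node.

**(F3)** All cyclic blocks can be made eventualities without changing the width or the number of cyclic axioms. Replace a noneventuality block $B_i\doteq E_i(B_1,\dots,B_r)$ by the eventualities $B_i'\doteq\neg E_i(\neg B_1',\dots,\neg B_r')$ and the acyclic axioms $B_i\doteq\neg B_i'$.

## 5. Weakly cyclic TBoxes on linear time

### 5.1 Systems of eventualities

Let $\Pi$ be a finite set of concepts, called *parameters*. They may contain names defined in a given TBox. The *trace* of a linear interpretation over $\Pi$ is the word $w=w_0w_1\dots$, where $w_i$ is the set of parameters true at time $i$.

**Definition 5.1 (system).** Let $Q=\{1,\dots,n\}$ with $n\ge1$. A *system* over $\Pi$ is a family $(\varphi_q)_{q\in Q}$ of Boolean formulas in the parameters and in variables $y_1,\dots,y_n$, positive in the variables.

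For $c\subseteq\Pi$ and $S\subseteq Q$, make exactly the parameters in $c$ and the variables $y_s$ with $s\in S$ true. Let $F_c(S)$ be the set of those $q$ for which $\varphi_q$ is then true. Given a trace $w$, put

$$
F_{i,j}=F_{w_i}\circ\dots\circ F_{w_{j-1}},\qquad Y(i)=\bigcup_{j\ge i}F_{i,j}(\emptyset),
$$

where $F_{i,i}$ is the identity. We call $Y$ the *solution*. The system is *disjunctive* if every $F_c$ preserves binary unions, and *conjunctive* if every $F_c$ preserves binary intersections.

The solution is the least fixpoint of the axioms $Y_q\doteq\varphi_q[\bigcirc Y_s/y_s]$. The union defining $Y(i)$ is increasing, hence eventually constant. Therefore

$$
Y(i)=F_{i,j}(Y(j))\qquad(i\le j).\tag{1}
$$

Fix a system, and put

$$
N=2n+3,\qquad\Lambda=(n+2)N.
$$

### 5.2 Markers and anchors

**Lemma 5.2 (markers).** Acyclic axioms, of size polynomial in $n$ and the size of $\Pi$, define a name $M$ with the following properties. Call the times at which $M$ holds *markers*.

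1. Distinct markers are at distance at least $N$.
2. If there is no marker $\ge e$, then there is $\pi$ with $0<\pi<N$ such that $w_j=w_{j+\pi}$ for all $j\ge e$.

**Proof:** Write $\oplus$ for exclusive or. Let $Z_1,\dots,Z_m$ list the concepts $\bigcirc^tP$ and $\bigcirc^t\neg P$, for $P\in\Pi$ and $0\le t<2N$. Define

$$
\begin{aligned}
M_0&\doteq\mathop{\sqcap}_{0<\pi<N}\ \bigsqcup_{0\le t<2N}\ \bigsqcup_{P\in\Pi}\big(\bigcirc^tP\oplus\bigcirc^{t+\pi}P\big),\\
M_r&\doteq M_{r-1}\sqcap\Big(Z_r\sqcup\mathop{\sqcap}_{0<j<N}\bigcirc^j\neg(M_{r-1}\sqcap Z_r)\Big)\qquad(1\le r\le m),
\end{aligned}
$$

and take $M=M_m$.

(1) Suppose that $i$ and $j$ are markers with $i<j<i+N$. Since $M_0$ holds at $i$, the factors of length $2N$ starting at $i$ and $j$ differ. So some $Z_r$ is false at $i$ and true at $j$. Since $M_{r-1}$ holds at $j$, the name $M_r$ fails at $i$, a contradiction.

(2) If $M_{r-1}$ holds at $i$ and $M_r$ does not, then some later time satisfies $M_{r-1}\sqcap Z_r$, and hence $M_r$. Thus every time satisfying $M_0$ has a marker at or after it.

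Consequently $M_0$ fails at every $i\ge e$. For each such $i$ there is $\pi_i$, with $0<\pi_i<N$, such that

$$
w_t=w_{t+\pi_i}\qquad(i\le t<i+2N).
$$

Put $\pi=\pi_e$, and suppose that $j\ge e$ is least with $w_j\ne w_{j+\pi}$. Then $j\ge e+2N$. Put $\rho=\pi_{j-N}$. Both $j-\rho$ and $j-\rho+\pi$ lie in $[j-N,j+N)$. Using the minimality of $j$ for the middle equality, we get

$$
w_j=w_{j-\rho}=w_{j-\rho+\pi}=w_{j+\pi},
$$

a contradiction. ∎

Markers can be arbitrarily far apart. The next definition fills the gaps.

**Definition 5.3 (anchors).** The set $H$ of *anchors* is the least set of times such that $a\in H$ whenever

- (i) $a+N$ is a marker, or
- (ii) $a+N\in H$ and no marker lies strictly between $a$ and $a+N$.

**Lemma 5.4.**

1. Distinct anchors are at distance at least $N$.
2. For every $i$, either $[i+N,i+3N)$ contains an anchor, or $Y(i)=F_{i,i+\Lambda}(\emptyset)$.

**Proof:** (1) The *rank* of an anchor is the length of its shortest derivation by (i) and (ii). Suppose that there are anchors $a,a'$ with $a<a'<a+N$, and choose them with the least sum of ranks.

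The time $a+N$ lies strictly between $a'$ and $a'+N$. If it were a marker, (ii) could not apply to $a'$. Neither could (i), by Lemma 5.2(1). So $a$ is derived by (ii) from the anchor $a+N$, which has smaller rank. But then $a',a+N$ is a counterexample with a smaller sum of ranks.

(2) Suppose first that there is a marker $\ge i+2N$. By (i) there is an anchor $\ge i+N$. Let $a$ be the least one, and assume that $a\ge i+3N$. Then $a-N$ is not an anchor, so some marker $b$ satisfies $a-N<b<a$. Now $b-N$ is an anchor in $[i+N,a)$, a contradiction. Hence $a<i+3N$.

Otherwise, by Lemma 5.2(2), the trace has a period $\pi<N$ from $e=i+2N$ onwards. Put $G=F_{e,e+\pi}$, so that $F_{e,e+t\pi}=G^t$. The increasing sequence $G^t(\emptyset)$ of subsets of $Q$ is constant from $t=n$ onwards. Thus $Y(e)=G^n(\emptyset)$, and equation (1) gives

$$
Y(i)=F_{i,e+n\pi}(\emptyset)\subseteq F_{i,i+\Lambda}(\emptyset)\subseteq Y(i).\qquad∎
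$$

### 5.3 Associating one cyclic axiom with a system

**Theorem 5.5.** Given a system, one can add acyclic axioms and a single cyclic axiom, an eventuality, that define names $Y_1,\dots,Y_n$ with the following property. In every linear interpretation, $Y_q$ holds at $i$ iff $q\in Y(i)$. For a disjunctive or a conjunctive system, the construction takes polynomial time.

**Proof:** *The axioms.* Take the axioms of Lemma 5.2. For $S\subseteq Q$, define $\mathit{Tab}_{0,S,q}$ to be $\top$ if $q\in S$, and $\bot$ otherwise. For $j<\Lambda$, add

$$
\mathit{Tab}_{j+1,S,q}\doteq\varphi_q[\bigcirc\mathit{Tab}_{j,S,s}/y_s].
$$

These axioms are acyclic, and $\mathit{Tab}_{j,S,q}$ holds at $i$ iff $q\in F_{i,i+j}(S)$.

Let $X$ be a fresh name. The following expressions, with $N\le j<3N$, are abbreviations to be written out in full. They are not defined names.

$$
\begin{aligned}
\mathrm{Head}_j&=\bigcirc^{j-1}X\sqcap\bigcirc^jX,\\
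\mathrm{Anc}&=\bigcirc^NM\sqcup\Big(\mathrm{Head}_N\sqcap\mathop{\sqcap}_{0<t<N}\bigcirc^t\neg M\Big),\\
\mathrm{Read}_{j,q}&=\bigsqcup_{S\subseteq Q}\Big(\mathit{Tab}_{j,S,q}\sqcap\mathop{\sqcap}_{s\in S}\bigcirc^{j-2s-1}X\Big),\\
\mathrm{Val}_q&=\mathit{Tab}_{\Lambda,\emptyset,q}\sqcup\bigsqcup_{N\le j<3N}\big(\mathrm{Head}_j\sqcap\mathrm{Read}_{j,q}\big).
\end{aligned}
$$

The cyclic axiom is

$$
X\doteq\mathrm{Anc}\sqcup\bigcirc\mathrm{Anc}\sqcup\bigsqcup_{q\in Q}\bigcirc^{2q+1}(\mathrm{Anc}\sqcap\mathrm{Val}_q).\tag{2}
$$

Finally, add the acyclic axioms $Y_q\doteq\mathrm{Val}_q$.

All occurrences of $X$ are positive. They all lie under a quantifier, since $j-2s-1\ge2$. Whatever set of times is assigned to $X$, monotonicity of $F_{i,i+j}$ gives

$$
\mathrm{Read}_{j,q}\text{ holds at }i\iff q\in F_{i,i+j}\big(\{s: i+j-2s-1\in X\}\big).\tag{3}
$$

*The intended solution.* The *packet* of an anchor $a$ consists of the nonnegative numbers among

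$$
a,\qquad a-1,\qquad a-2q-1\quad(q\in Y(a)).
$$

Let $X^*$ be the union of all packets. The packet of $a$ lies in $[a-N+2,a]$. By Lemma 5.4(1), these intervals are pairwise disjoint and nonadjacent. Within a packet, only $a-1$ and $a$ are adjacent. Hence:

- for $a\ge1$, both $a-1$ and $a$ belong to $X^*$ iff $a\in H$;
- for $a\in H$ with $a\ge2q+1$, we have $a-2q-1\in X^*$ iff $q\in Y(a)$.

Assign $X^*$ to $X$. Then $\mathrm{Head}_j$ holds at $i$ iff $i+j\in H$. By Definition 5.3, $\mathrm{Anc}$ holds exactly on $H$.

If $i+j\in H$, then (3) and (1) show that $\mathrm{Read}_{j,q}$ holds at $i$ iff $q\in Y(i)$. Also, $\mathit{Tab}_{\Lambda,\emptyset,q}$ at $i$ implies $q\in Y(i)$. Together with Lemma 5.4(2), this gives

$$
\mathrm{Val}_q\text{ holds at }i\iff q\in Y(i).\tag{4}
$$

So the right-hand side of (2) evaluates to $X^*$. The least fixpoint $X^\mu$ of (2) is therefore contained in $X^*$.

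*The intended solution is the least one.* Now assign $X^\mu$ to $X$.

We first show, by induction on rank, that $\mathrm{Anc}$ holds at every anchor $a$. In case (i) this is immediate. In case (ii), $\mathrm{Anc}$ holds at $a+N$, so (2) puts $a+N$ and $a+N-1$ into $X^\mu$. Then $\mathrm{Head}_N$ holds at $a$, and so does $\mathrm{Anc}$.

We next show, by induction on $t$ and for all $i$ and $q$, that

$$
q\in F_{i,i+t}(\emptyset)\ \Longrightarrow\ \mathrm{Val}_q\text{ holds at }i.
$$

If $t\le\Lambda$, or if $Y(i)=F_{i,i+\Lambda}(\emptyset)$, the first disjunct of $\mathrm{Val}_q$ holds. Otherwise Lemma 5.4(2) gives an anchor $a=i+j$ with $N\le j<3N\le\Lambda<t$. Put $S=F_{a,i+t}(\emptyset)$, so that $q\in F_{i,a}(S)$.

For each $s\in S$, the induction hypothesis gives $\mathrm{Val}_s$ at $a$. Thus (2) puts $a-2s-1$ into $X^\mu$. It also puts $a$ and $a-1$ there. Hence $\mathrm{Head}_j\sqcap\mathrm{Read}_{j,q}$ holds at $i$, which completes the induction.

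By the two inductions and (2), every packet is contained in $X^\mu$. So $X^\mu=X^*$, and (4) proves the first assertion.

*Size.* The only exponential part of the construction is the range of $S$. If the system is disjunctive, every $F_{i,j}$ preserves binary unions. Then (3) remains true when $\mathrm{Read}_{j,q}$ is restricted to $|S|\le1$. If the system is conjunctive, (3) remains true when $\mathrm{Read}_{j,q}$ is replaced by

$$
\mathit{Tab}_{j,Q,q}\sqcap\mathop{\sqcap}_{s\in Q}\big(\mathit{Tab}_{j,Q\setminus\{s\},q}\sqcup\bigcirc^{j-2s-1}X\big).
$$

In both cases, tables are needed for at most $n+2$ sets $S$. ∎

### 5.4 The definable properties

**Definition 5.6.** Let $\Pi$ be a finite set of basic concepts and $L\subseteq(2^\Pi)^\omega$. Write $[L]$ for the class of linear interpretations whose trace belongs to $L$. A class of linear interpretations is a *regular*, *obligation* or *bounded* property if it equals $[L]$ for some $\Pi$ and some $\omega$-regular, obligation or bounded language $L$, respectively.

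With one direction, a weak alternating automaton with spatial constraints is an ordinary weak alternating automaton reading such a trace. The consistency condition on its runs is automatic, since the input interpretation satisfies their constraints. By Section 1.3, these automata accept exactly the regular properties.

**Theorem 5.7.** Let $\mathcal P$ be a class of linear interpretations.

1. $\mathcal P$ is definable with some TBox iff it is regular, iff it is definable with a weakly cyclic TBox having at most two cyclic axioms.
2. $\mathcal P$ is definable with at most one cyclic axiom iff it is an obligation property.
3. $\mathcal P$ is definable with no cyclic axiom iff it is bounded.

**Proof:** (1) Given a concept and a TBox, treat their basic concepts as propositional letters. Least and greatest fixpoints are expressible in monadic second-order logic. So the concept defines an $\omega$-regular language $L$ of traces, and the property it defines is $[L]$.

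Conversely, let $L$ be accepted by a deterministic Muller automaton with transition function $\delta$ and initial state $r_0$. For a letter $c$, let $\hat c$ be the conjunction of literals describing it. Consider the system indexed by pairs of states

$$
\varphi_{r,s}=[r=s]\vee\bigvee_c\big(\hat c\wedge y_{\delta(r,c),s}\big),
$$

where $[r=s]$ is a truth constant. Theorem 5.5 defines its solution by names $\mathit{Vis}_{r,s}$, using one cyclic axiom. The name $\mathit{Vis}_{r,s}$ holds at $i$ iff the run started in state $r$ at time $i$ visits $s$.

Take these names as further parameters, and apply Theorem 5.5 to

$$
\varphi'_{r,s}=\neg\mathit{Vis}_{r,s}\vee\bigvee_c\big(\hat c\wedge y_{\delta(r,c),s}\big).
$$

We obtain names $\mathit{Fin}_{r,s}$ saying that the run visits $s$ only finitely often. The Muller condition is a Boolean combination of the names $\mathit{Fin}_{r_0,s}$. The first cyclic name does not use the second, so the TBox is weakly cyclic.

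(2) For an obligation language, take a deterministic automaton whose acceptance depends only on the states visited. Acceptance is then a Boolean combination of the names $\mathit{Vis}_{r_0,s}$.

Conversely, let $X$ be the only cyclic name, if there is one. By (F3) we may take it to be an eventuality. By (F1), for each $j$ the traces on which $X$ holds at time $j$ form an open set. Unfold the acyclic names in the defining concept and push $\bigcirc$ inwards. The result is a Boolean combination of concepts $\bigcirc^jX$ and $\bigcirc^jP$, with $P$ basic. So the $\omega$-regular language found in (1) is a Boolean combination of open sets.

(3) Without cyclic axioms, unfolding gives exactly the Boolean combinations of concepts $\bigcirc^jP$, with $P$ basic. ∎

**Corollary 5.8.** Let $L$ be an $\omega$-regular language over a set of primitive concepts. The least number of cyclic axioms needed to define $[L]$ is $0$ if $L$ is bounded, $1$ if $L$ is an obligation language that is not bounded, and $2$ otherwise. This number is computable. For "$A$ holds infinitely often" it is $2$.

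**Proof:** Consider a definition of $[L]$. Make all other primitive concepts empty, and give all concrete features one constant value. Every other basic concept then becomes $\top$ or $\bot$, while every word is still a trace. So the language of traces obtained in the proof of Theorem 5.7 is $L$ itself. The remaining assertions follow from Section 1.3. ∎

**Corollary 5.9.** Every $\omega$-regular language over an alphabet $2^\Pi$ is defined by a formula of the linear-time $\mu$-calculus with one variable. If closed subformulas may be negated, at most two distinct fixpoint subformulas are needed.

**Proof:** Unfold the TBox of Theorem 5.7(1), replacing each cyclic name $X$, with axiom $X\doteq E$, by $\mu X.E$. Both fixpoint subformulas are closed, so they can use the same variable. ∎

### 5.5 A polynomial translation

The proof of Theorem 5.7 determinises the automaton. More cyclic axioms let us avoid this step.

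**Theorem 5.10.** Consider a nondeterministic Büchi word automaton with $n$ states, whose transitions are labelled by Boolean combinations of basic concepts. One can construct in polynomial time a concept and a weakly cyclic TBox, with at most $2n+1$ cyclic axioms, that define the same class of linear interpretations.

**Proof:** Let $Q$ be the set of states, and let $\gamma_{qs}$ label the transition from $q$ to $s$. Form the graph on $Q\times\mathbb N$ that has an edge from $(q,i)$ to $(s,i+1)$ when $\gamma_{qs}$ holds at $i$. A vertex is accepting if its state is. Let $W$ be the set of vertices that start a path with infinitely many accepting vertices.

Put $V_0=Q\times\mathbb N$, and define a decreasing sequence of sets:

- $V_{2r+1}$ consists of the vertices that start an infinite path inside $V_{2r}$;
- $V_{2r+2}$ consists of the vertices that start a path inside $V_{2r+1}$, possibly of length zero, to an accepting vertex.

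Each of these sets contains $W$. We claim that $V_{2n+1}=W$.

Put $U_r=V_r\setminus W$. No edge enters $W$ from outside, so every vertex of $U_{2r+1}$ starts an infinite path inside $U_{2r+1}$. If this set is nonempty, one of its vertices reaches no accepting vertex inside it. Otherwise we could alternately reach an accepting vertex and follow one more edge, obtaining an accepting path outside $W$. An infinite path inside $U_{2r+1}$ from such a vertex is disjoint from $U_{2r+2}$.

By induction on $r\le n$, the set $U_{2r}$ therefore has at most $n-r$ vertices at each sufficiently late time. So $U_{2n}$ is finite and $U_{2n+1}$ is empty, as claimed.

Suppose that concepts $V_{r,q}$, each a name, a negated name or $\top$, express membership of $(q,i)$ in $V_r$. By König's lemma, the complement of $V_{2r+1}$ is the solution of the conjunctive system

$$
\varphi_q=\neg V_{2r,q}\vee\bigwedge_s(\neg\gamma_{qs}\vee y_s).
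$$

The set $V_{2r+2}$ is the solution of the disjunctive system

$$
\varphi_q=V_{2r+1,q}\wedge\Big([q\text{ accepting}]\vee\bigvee_s(\gamma_{qs}\wedge y_s)\Big).
$$

Apply Theorem 5.5 successively to these $2n+1$ systems. Each has as parameters the basic concepts of the automaton and at most $n$ earlier names. So the total time is polynomial. The required concept is $V_{2n+1,q_0}$, where $q_0$ is the initial state. ∎

## 6. TBoxes of bounded width on branching time

Fix $k\ge2$ and $n\ge2$, and now put $Q=\{0,\dots,n-1\}$.

A *tree* in this section is a full $k$-ary tree labelled with the four letters of Example 3.2. We regard it as an interpretation as follows. The role $R$ is the full child relation, abstract features $f_1,\dots,f_k$ name the directions, and every other role equals $f_1$. All other primitive concepts are empty, and all concrete features have one constant value.

We write $t/u$ for the subtree of $t$ at $u$. The *value* $\mathrm{val}(t)$ is the set of those $q\in Q$ for which the name $B_q$ of $\mathcal T_n$ holds at the root of $t$.

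### 6.1 Substitution

Fix a TBox $\mathcal T$. By (F3), assume that all its cyclic blocks are eventualities. List its blocks as $\beta_1,\dots,\beta_m$, each after those it uses. Let $d\ge1$ bound the quantifier depth of its right-hand sides.

**Definition 6.1.** The *$\ell$-label* of a node consists of its letter and the names from $\beta_1,\dots,\beta_\ell$ true at it. Write $s\equiv_\ell t$ if $s$ and $t$ have the same $\ell$-labels at all nodes of depth at most $d$.

For $\ell\ge1$, write $s\preceq_\ell t$ if $s\equiv_{\ell-1}t$ and, at each node of depth at most $d$, every name of $\beta_\ell$ true in $s$ is true in $t$.

**Lemma 6.2 (substitution).** Let $U$ be a possibly infinite set of nodes, none of which is a prefix of another. Call a node *outer* if it has no prefix in $U$. Suppose that $t$ and $t'$ have the same letters at all outer nodes.

1. If $t/u\equiv_\ell t'/u$ for all $u\in U$, then $t\equiv_\ell t'$, and the $\ell$-labels agree at all outer nodes.
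2. If $t/u\preceq_\ell t'/u$ for all $u\in U$, then $t\preceq_\ell t'$.

**Proof:** Let $O$ consist of the outer nodes and the nodes $uv$ with $u\in U$ and $|v|\le d$. It contains every node of depth at most $d$, and every node at most $d$ levels below an outer node. We prove, by induction on $\ell$, that the agreement in (1) and the inclusion in (2) hold throughout $O$. For $\ell=0$, (1) is clear.

Let $\ell\ge1$, and assume the hypothesis of (2). By induction, the $(\ell-1)$-labels agree on $O$. We claim that, on $O$, every approximant of $\beta_\ell$ in $t$ is included in the extension of $\beta_\ell$ in $t'$.

At a node of $O$ that is not outer, this follows from the hypothesis and (F2). At an outer node it follows by induction on the approximants, since the right-hand sides inspect only nodes of $O$ and are monotone in $\beta_\ell$. By (F1), this proves (2). Applying it in both directions gives (1). ∎

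### 6.2 The width needed for delivery

We use two operations on trees.

*Filters.* For a word $z=x_0\dots x_{r-1}$, let $z\cdot t$ be the tree with the letter $x_i$ at every node of depth $i<r$, and a copy of $t$ at every node of depth $r$. Put

$$
z_{q,p}=\mathit{Unload}^{\,q}\ \mathit{Load}^{\,n-1}\ \mathit{Unload}^{\,n-1-p}.
$$

The robot can traverse this word iff its initial load is $q$, and its final load is then $p$. Hence

$$
\mathrm{val}(z_{q,p}\cdot t)=\begin{cases}\{q\}&\text{if }p\in\mathrm{val}(t),\\ \emptyset&\text{otherwise.}\end{cases}\tag{5}
$$

*Combs.* The *comb* with teeth $t_0,t_1,\dots$ has the letter $\mathit{Idle}$ along its spine $\epsilon,d_1,d_1^2,\dots$. Every child of $d_1^i$ off the spine is the root of a copy of $t_i$. The value of the comb is $\bigcup_i\mathrm{val}(t_i)$.

Let $[s,t]_j$ be the comb whose teeth of index less than $j$ are $s$, and whose other teeth are $t$. For $i\le j$, its subtree at $d_1^i$ is $[s,t]_{j-i}$.

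**Theorem 6.3.** Let $k,n\ge2$. On $k$-ary interpretations, the property defined by $B_0$ and $\mathcal T_n$ is not definable with any TBox of width less than $n$. This holds already on the trees considered above.

**Proof:** Let $\mathcal T$ have width less than $n$. By adding an acyclic axiom, we may assume that the proposed defining concept is a name of $\mathcal T$. Every block has fewer than $n$ names. We prove, for $0\le\ell\le m$, the statement

$$
(*_\ell)\qquad\text{there are trees }s\equiv_\ell t\text{ with }\mathrm{val}(s)=\emptyset\text{ and }\mathrm{val}(t)=\{0\}.
$$

The case $\ell=m$ proves the theorem.

For $\ell=0$, label $s$ with $\mathit{Idle}$ everywhere. Label $t$ with $\mathit{Idle}$ down to depth $d$, and with $\mathit{Depot}$ below. For the induction step, let $s$ and $t$ witness $(*_{\ell-1})$.

*Step 1: a comparable pair.* Put $e=[s,s]_0$. By (F1), there is $h$ such that, in $e$, the $h$-th approximant of $\beta_\ell$ is exact at all nodes of depth at most $d$. Put $e'=[s,t]_j$, with $j=(h+1)d$.

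By Lemma 6.2(1), the $(\ell-1)$-labels of $e$ and $e'$ agree down to depth $j$. By (F1), their $h$-th approximants of $\beta_\ell$ agree down to depth $d$. Therefore

$$
e\preceq_\ell e',\qquad\mathrm{val}(e)=\emptyset,\qquad\mathrm{val}(e')=\{0\}.
$$

*Step 2: all $2^n$ values.* For $S\subseteq Q$, define a comb $u_S$. Its tooth of index $q<n$ is $z_{q,0}\cdot e'$ if $q\in S$, and $z_{q,0}\cdot e$ otherwise. Its later teeth are $e$. By (5) and Lemma 6.2(2),

$$
\mathrm{val}(u_S)=S,\qquad u_\emptyset\preceq_\ell u_S.
$$

*Step 3: moving the value out of sight.* Put $v_S^j=[u_\emptyset,u_S]_j$. This tree has value $S$. The trees $v_S^{j+1}$ and $v_S^j$ differ only in tooth $j$, so Lemma 6.2(2) gives

$$
v_S^{j+1}\preceq_\ell v_S^j.
$$

The set of names of $\beta_\ell$ true at the root of $v_S^j$ thus decreases with $j$. Choose $j_0$ such that, for every $S$, this set has a constant value $x_S\subseteq\beta_\ell$ for all $j\ge j_0$. Since $|\beta_\ell|<n$, there are $S\ne S'$ with $x_S=x_{S'}$.

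Take $j=j_0+d$. We claim that $v_S^j\equiv_\ell v_{S'}^j$. Since $u_S\equiv_{\ell-1}u_\emptyset\equiv_{\ell-1}u_{S'}$, Lemma 6.2(1) gives $v_S^j\equiv_{\ell-1}v_{S'}^j$. For the names of $\beta_\ell$, apply (F2) to a node of depth at most $d$.

- If the node is $d_1^i$, its two subtrees are $v_S^{j-i}$ and $v_{S'}^{j-i}$. As $j-i\ge j_0$, the names true there form the sets $x_S$ and $x_{S'}$, which are equal.
- Otherwise the node lies in a tooth of index less than $d$. This tooth is $u_\emptyset$ in both trees.

This proves the claim. After exchanging $S$ and $S'$ if necessary, choose $p\in S'\setminus S$. By (5) and Lemma 6.2(1), the trees $z_{0,p}\cdot v_S^j$ and $z_{0,p}\cdot v_{S'}^j$ witness $(*_\ell)$. ∎

**Corollary 6.4.** Let $k,n\ge2$. On $k$-ary trees, some property expressible in both PDL and CTL$^*$ is definable with width $n$ and with no smaller width. In particular, weakly cyclic TBoxes do not capture the common fragment of PDL and CTL$^*$.

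**Proof:** Let $L_n$ be the set of words over $\{\mathit{Load},\mathit{Unload},\mathit{Idle}\}$ that take the load from $0$ to $0$ within $Q$. The name $B_0$ says that some path has a prefix in $L_n\cdot\mathit{Depot}$. Since $L_n$ is regular, this is expressible in PDL.

The natural automaton for $L_n$ has the states $Q$ and a sink. Every word acts on $Q$ as a partial translation. So if a positive power of a word fixes a state, the word itself fixes it, and the automaton is counter-free.

Counter-free languages are first-order definable [McNaughton and Papert 1971], and first-order properties of $\omega$-words are PLTL-definable [Gabbay et al. 1980]. Hence $B_0$ is equivalent to a CTL$^*$ formula $\mathsf E\psi$, with $\psi$ in PLTL. Theorem 6.3 now applies. ∎

## 7. Discussion 1: the nesting of quantifiers

Suppose that, on linear time, every cyclic name $B$ of a weakly cyclic TBox occurs under just one quantifier in its own axiom. By positivity, that axiom can be rewritten as $B\doteq C\sqcup(D\sqcap\bigcirc B)$, which defines an Until or a weak Until. We then obtain exactly PLTL over the basic concepts.

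The additional power thus comes from self-reference under several quantifiers, which already appears in Examples 4.2 and 4.3 of [Isli 2003]. Unlike the width and the number of cyclic axioms, this nesting cannot be bounded.

**Proposition 7.1.** Let $d\ge1$, and let $p>2^d$ be prime. Consider weakly cyclic TBoxes in which each name occurs under at most $d$ quantifiers in its own axiom. None of them defines the linear property "$A$ holds at some time divisible by $p$", where $A$ is primitive.

**Proof:** Let $\mathcal I_m$ make $A$ true exactly at time $m$, with the other primitive concepts empty and all concrete features equal to one constant. Let $\chi_C(m)$ be the truth value of $C$ at the root of $\mathcal I_m$.

Call a sequence *smooth* if it has an eventual period with no prime factor above $2^d$. Basic concepts give smooth sequences. Boolean operations preserve smoothness. So does $\bigcirc$, since $\chi_{\bigcirc C}(m)=\chi_C(m-1)$ for $m\ge1$.

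Let $B$ be cyclic, and assume that all earlier names give smooth sequences. For large $m$, its axiom yields

$$
\chi_B(m)=g_m\big(\chi_B(m-1),\dots,\chi_B(m-d)\big),
$$

where the sequence of Boolean functions $g_m$ is smooth. Let $P$ be a period witnessing this. Sampled every $P$ steps, the vector of the last $d$ values eventually evolves by one fixed map on a set of size $2^d$. Hence $\chi_B$ has an eventual period $cP$ with $c\le2^d$, and is smooth.

So every concept gives a smooth sequence. For the stated property, however, every eventual period is divisible by $p$. ∎

## 8. Discussion 2: the size of the translations

Our two-axiom translation passes through a deterministic automaton, and our polynomial translation uses a linear number of cyclic axioms. We do not know whether a nondeterministic Büchi automaton always has a polynomial translation with two cyclic axioms.

We also do not know whether weak alternating word automata have a polynomial translation into weakly cyclic TBoxes. For a general system, the concept $\mathrm{Read}_{j,q}$ is exponentially large. Its subexpressions containing $X$ cannot be shared through new names, since those names would be mutually recursive with $X$.

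## 9. Conclusion

With positive recursion and fixpoint semantics, weakly cyclic TBoxes on linear time have the full power of weak alternating automata with spatial constraints. Two cyclic axioms are sufficient and in general necessary, and one gives exactly the obligation properties. As soon as time branches, each additional mutually recursive name increases expressiveness, even among properties common to PDL and CTL$^*$.
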